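# Linearized convergence rates in nonlinear ℓ¹-regularization under a mixed nonlinearity condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ℓ¹-regularization of nonlinear equations with a weak\*-to-weak continuous forward operator and a unique, possibly non-sparse, ℓ¹-norm minimizing solution. The rate proved by Boţ and Hofmann for such problems is the rate of the linearized equation composed with a function σ that measures the nonlinearity. We obtain the same rate under a weaker hypothesis, and we remove σ under a new inequality that compares the derivatives of a continuously differentiable forward operator near the solution with a fixed linear operator A. With constant η = 1 this inequality is trivially true. If A is injective and compact with weakly null columns, every η < 1 yields the rate of the linear problem, whereas η = 1 permits arbitrarily slow convergence. Without compactness, η < 1/8 suffices. If in addition the columns of A are unconditional, we determine the exact worst-case rate for every nonzero solution. For a one-dimensional backward semilinear heat equation with small initial values whose coefficient tails decay polynomially, this rate is logarithmic, while the earlier theorem can give at best a doubly logarithmic one.

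**MSC2020 subject classification:** 47J06, 65J20, 47A52, 49J40

**Keywords:** Nonlinear ill-posed problems, ℓ¹-regularization, convergence rates, variational inequalities, tangential cone condition, range invariance, discrepancy principle.

## 1 Introduction

The error analysis of sparsity-promoting regularization is well developed for linear ill-posed problems, even if the solution has infinitely many nonzero coefficients. This paper asks when its results carry over to a nonlinear equation

$$F(x)=y,\qquad x\in\mathcal D(F)\subseteq\ell^1,\quad y\in Y, \tag{1.1}$$

with a real Banach space $Y$. From data $y^\delta$ with

$$\|y^\delta-y\|_Y\le\delta \tag{1.2}$$

one computes regularized solutions $x_\alpha^\delta$ by solving

$$\frac1p\|F(x)-y^\delta\|_Y^p+\alpha\|x\|\to\min,\qquad x\in\mathcal D(F), \tag{1.3}$$

where $1\le p<\infty$ and $\alpha>0$. For sequences, a norm without subscript is always the $\ell^1$-norm. We write $x^\dagger$ for a solution of (1.1) of minimal norm, $e_k$ for the unit sequences, $P_n$ for the projection onto the first $n$ coordinates, and $R_n:=\sum_{k>n}|x_k^\dagger|$. An *index function* is here a continuous nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$.

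Boţ and Hofmann [2, Theorem 3.2] extended the linear theory of Burger, Flemming and Hofmann [3] to (1.1). They used Grasmair's smoothness condition [10]

$$e_k=F'(x^\dagger)^*f_k,\qquad f_k\in Y^*,\quad k\in\mathbb N, \tag{1.4}$$

and the nonlinearity condition

$$\|F'(x^\dagger)(x-x^\dagger)\|_Y\le\sigma(\|F(x)-y\|_Y)\qquad\text{for } x\in\mathcal D(F),\ \|x\|\le c, \tag{1.5}$$

with $c>\|x^\dagger\|$ and a concave index function $\sigma$. For the sequential discrepancy principle they proved $\|x_\alpha^\delta-x^\dagger\|=O(\varphi(\sigma(\delta)))$, where

$$\varphi(t)=2\inf_{n\in\mathbb N}\,(R_n+\gamma_nt) \tag{1.6}$$

and $\gamma_n=\sum_{k\le n}\|f_k\|_{Y^*}$.

Later work concentrated on the smoothness condition. For linear operators, (1.4) was weakened in [8, 9] and replaced by injectivity by Flemming and Gerth [7]. For nonlinear operators, Flemming [6] showed that some variational source condition always holds, but its index function is not explicit. Miller and Hohage [15] obtained optimal rates and converse results under a two-sided Lipschitz estimate for $F$ in a weighted $\ell^2$-norm, which is also used in the statistical analysis [17]. For differentiable $F$, that estimate implies (1.5) near $x^\dagger$ with linear $\sigma$.

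Our concern is the nonlinearity condition. As we shall see, (1.5) can force $\sigma$ to decay arbitrarily slowly even though (1.3) attains the rate $\varphi(\delta)$ of the linearized problem. We fix a bounded linear operator $A:\ell^1\to Y$, for instance $A=F'(x^\dagger)$, and require for all $x$ near $x^\dagger$, all $u\in\ell^1$ and all $g\in Y^*$ that

$$|\langle g,(F'(x)-A)u\rangle|\le\eta\,\big(\|g\|_{Y^*}\|Au\|_Y+\|F'(x)^*g\|_{\ell^\infty}\|u\|\big). \tag{1.7}$$

For $\eta=1$ this follows from the triangle inequality. In general it holds whenever

$$F'(x)Q_x=S_xA,\qquad\|Q_x-I\|\le\eta,\quad\|S_x-I\|\le\eta,$$

with linear operators $Q_x$ on $\ell^1$ and $S_x$ on $Y$, because then $F'(x)-A=(S_x-I)A+F'(x)(I-Q_x)$.

Thus (1.7) mixes the two classical structural conditions. The case $Q_x=I$ is the usual route to the tangential cone condition [11]; see [14] for its relation to factorizations of $F$. The case $S_x=I$ is range invariance [4]. Kaltenbacher [13] proved rates under range invariance for modified regularization schemes, assuming a variational source condition for the nonlinear operator. Here we derive such a condition from the linear one.

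Under the continuity and uniqueness hypotheses of Assumption 2.1, and for injective $A$ with $Ae_k\rightharpoonup0$, we prove the following.

1. The rate $\varphi(\sigma(\delta))$ persists if the increment $x-x^\dagger$ in (1.5) may be altered by a relative amount $\eta<1$. This contains [2, Theorem 3.2].
2. Let $F$ be continuously differentiable near $x^\dagger$ and satisfy (1.7). Then the rate is $\varphi(\delta)$, provided that $\eta<1$ and $A$ is compact, or that $\eta<1/8$.
3. In the situation of item 2, if $A$ has unconditional columns and $x^\dagger\ne0$, we determine the exact worst-case rate. No parameter choice improves it.
4. The bound $\eta<1$ in items 1 and 2 cannot be relaxed to $\eta\le1$.

In items 1 and 2, $\varphi$ has the form (1.6) with numbers $\gamma_n$ that depend only on $A$ and $\eta$. If $A=F'(x^\dagger)$ satisfies (1.4), the numbers from [2] can be used.

Section 2 contains the assumptions and the passage from (1.7) to an estimate for finite increments, which is the main step. Section 3 gives the rates, their sharpness and two examples. Section 4 lists open questions.

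## 2 Model assumptions and technical lemmas

We regard $\ell^1$ as the dual of $c_0$ and denote by $B_\rho$ the open ball of radius $\rho$ around $x^\dagger$.

**Assumption 2.1**

(a) *$\mathcal D(F)$ is weak\* closed and $F$ is weak\*-to-weak sequentially continuous.*

(b) *Equation (1.1) has exactly one $\ell^1$-norm minimizing solution $x^\dagger$.*

Under this assumption (1.3) has minimizers [2, Proposition 2.4]. Item (a) is assumed in [2], and (b) follows from the hypotheses made there (see Remark 3.3).

**Definition 2.2 (nonlinearity conditions)** *Let $A:\ell^1\to Y$ be bounded and linear, and let $\eta\ge0$.*

(a) *$F$ satisfies the* relaxed condition *with constant $\eta$ and concave index function $\sigma$ if there is $\rho>0$ with the following property. For every $x\in B_\rho\cap\mathcal D(F)$ and every $\varepsilon>0$, some $u\in\ell^1$ satisfies*

$$\|x-x^\dagger-u\|\le\eta\|u\|+\varepsilon,\qquad\|Au\|_Y\le\sigma(\|F(x)-y\|_Y)+\varepsilon. \tag{2.1}$$

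(b) *$F$ satisfies the* mixed condition *with constant $\eta$ if it is continuously Fréchet differentiable on some ball $B_\rho\subseteq\mathcal D(F)$ and (1.7) holds for all $x\in B_\rho$, $u\in\ell^1$ and $g\in Y^*$.*

The linear theory enters only through a variational inequality

$$\beta\|u\|\le\|x^\dagger+u\|-\|x^\dagger\|+\varphi(\|Au\|_Y)\qquad\text{for all }u\in\ell^1, \tag{2.2}$$

with $0<\beta\le1$ and a concave index function $\varphi$. The next lemma is known from [3, 7]. We include a short proof.

**Lemma 2.3 (linear variational inequality)** *Let $0<\gamma_1\le\gamma_2\le\dots$ satisfy*

$$\|P_nu\|\le\gamma_n\|Au\|_Y+\tfrac{1-\beta}2\|u\|\qquad\text{for all }u\in\ell^1,\ n\in\mathbb N. \tag{2.3}$$

*Then (2.2) holds with $\varphi$ from (1.6). If $e_k=A^*f_k$ for all $k$, one can take $\beta=1$ and $\gamma_n=\sum_{k\le n}\|f_k\|_{Y^*}$. If $A$ is injective and $Ae_k\rightharpoonup0$, suitable $\gamma_n$ exist for every $\beta\in(0,1)$.*

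**Proof.** The reverse triangle inequality in each coordinate gives

$$\|u\|-\|x^\dagger+u\|+\|x^\dagger\|\le2\sum_k\min\{|u_k|,|x_k^\dagger|\}\le2(R_n+\|P_nu\|). \tag{2.4}$$

Inserting (2.3) yields (2.2). The function (1.6) is concave and nondecreasing, tends to $0$ at $0$, and is at least $2\gamma_1t$. Hence it is an index function.

If $e_k=A^*f_k$, then $|u_k|\le\|f_k\|_{Y^*}\|Au\|_Y$, which gives the second assertion.

If $Ae_k\rightharpoonup0$, then $A^*$ maps into $c_0$, so $A$ is weak\*-to-weak continuous. Suppose that for some $n$ no $\gamma_n$ exists. Then there are $u^{(j)}$ of norm one with $\|P_nu^{(j)}\|>j\|Au^{(j)}\|_Y+(1-\beta)/2$. A weak\* limit $u$ of a subsequence satisfies $Au=0$ and $P_nu\ne0$, contrary to injectivity. □

We now express (1.7) without functionals.

**Lemma 2.4 (primal form)** *For fixed $x$, inequality (1.7) holds for all $u$ and $g$ if and only if for every $u\in\ell^1$ and $\varepsilon>0$ there is $w\in\ell^1$ with*

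$$\|w-u\|\le\eta\|u\|,\qquad\|F'(x)w-Au\|_Y\le\eta\|Au\|_Y+\varepsilon. \tag{2.5}$$

**Proof.** The set $C=\{F'(x)w:\|w-u\|\le\eta\|u\|\}$ is convex. By the Hahn–Banach theorem,

$$\operatorname{dist}(Au,C)=\sup_{\|g\|_{Y^*}\le1}\Big(\langle g,Au-F'(x)u\rangle-\eta\|u\|\,\|F'(x)^*g\|_{\ell^\infty}\Big).$$

Under (1.7) this is at most $\eta\|Au\|_Y$. The converse follows from the identity

$$\langle g,(F'(x)-A)u\rangle=\langle g,F'(x)w-Au\rangle+\langle F'(x)^*g,u-w\rangle.\qquad\square$$

**Remark 2.5** Condition (1.7) does not survive averaging, so it cannot simply be integrated along the segment from $x^\dagger$ to $x$. In $\mathbb R^2$ with the $\ell^1$-norm, let $A=\operatorname{diag}(1,\varepsilon)$ and $a>0$. The two matrices

$$\begin{pmatrix}1&0\\ \pm a&1\end{pmatrix}A\begin{pmatrix}1&\pm a\\0&1\end{pmatrix}$$

satisfy (1.7), in place of $F'(x)$, with $\eta=a$. Their mean $\operatorname{diag}(1,a^2+\varepsilon)$ requires $\eta\ge a^2/(a^2+2\varepsilon)$, which tends to $1$ as $\varepsilon\to0$.

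We therefore integrate along curves adapted to (2.5). The vector field below is constructed in the same way as the pseudo-gradient fields of Palais [16].

**Lemma 2.6 (realization of linear increments)** *Let the mixed condition hold on $B_\rho$ with $\eta<1$, and let $0<\varepsilon<(1-\eta)\rho/2$. Then there is a continuous map $\Theta:\{u\in\ell^1:\|u\|\le\rho/2\}\to B_\rho$ such that*

$$\|\Theta(u)-x^\dagger-u\|\le\eta\|u\|+\varepsilon,\qquad\|F(\Theta(u))-y-Au\|_Y\le\eta\|Au\|_Y+\varepsilon. \tag{2.6}$$

**Proof.** For $w\in\ell^1$ let $U_w$ be the set of all $(x,u)\in B_\rho\times\ell^1$ with

$$\|w-u\|<\eta\|u\|+\varepsilon,\qquad\|F'(x)w-Au\|_Y<\eta\|Au\|_Y+\varepsilon. \tag{2.7}$$

These sets are open, and by Lemma 2.4 they cover the metric space $B_\rho\times\ell^1$. Choose a locally finite, locally Lipschitz partition of unity $(\pi_i)$ such that $\pi_i$ vanishes outside some $U_{w_i}$, and put $V=\sum_i\pi_iw_i$. Then $V$ is locally Lipschitz. Both inequalities (2.7) are convex in $w$, so they hold for $w=V(x,u)$.

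For $\|u\|\le\rho/2$ consider the initial value problem

$$\dot z(s)=V(z(s),u),\qquad z(0)=x^\dagger.$$

The speed is at most $(1+\eta)\rho/2+\varepsilon<\rho$. If the maximal existence time were at most $1$, the solution would have a limit in $B_\rho$ at that time and could be continued. Hence it exists on $[0,1]$, and $\Theta(u):=z(1)$ depends continuously on $u$. Since $\frac{d}{ds}F(z(s))=F'(z(s))\dot z(s)$, integrating (2.7) over $[0,1]$ gives (2.6). □

It remains to reach a prescribed point $x$ by such curves. Brouwer's theorem allows us to match finitely many coordinates, and this is enough if $A$ is compact.

**Proposition 2.7** *Let Assumption 2.1 and the mixed condition with $\eta<1$ hold, and let $A$ be compact. Then the relaxed condition holds with the same $\eta$ and with $\sigma(t)=t/(1-\eta)$.*

**Proof.** Let $x=x^\dagger+h$ with $\|h\|<(1-\eta)\rho/2$. Choose positive numbers $\varepsilon_n\to0$ with $\varepsilon_n<(1-\eta)\rho/2-\|h\|$, and let $\Theta_n$ be the corresponding maps from Lemma 2.6. On the finite-dimensional ball $\{u\in P_n\ell^1:\|u\|\le\rho/2\}$ consider the continuous map

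$$u\mapsto P_nh-P_n\big(\Theta_n(u)-x^\dagger-u\big).$$

Its values have norm at most $\|h\|+\eta\rho/2+\varepsilon_n<\rho/2$. By Brouwer's theorem it has a fixed point $u^{(n)}$. For $x^{(n)}:=\Theta_n(u^{(n)})$ the fixed point equation reads $P_nx^{(n)}=P_nx$. Together with (2.6) this gives

$$\|h-u^{(n)}\|\le\eta\|u^{(n)}\|+\varepsilon_n+\|h-P_nh\|. \tag{2.8}$$

The sequence $x^{(n)}$ is bounded and converges to $x$ in each coordinate, hence weak\*. Therefore $F(x^{(n)})\rightharpoonup F(x)$. Since $A$ is compact, $Au^{(n)}$ converges in norm to some $v\in Y$ along a subsequence. By (2.6) and weak lower semicontinuity of the norm,

$$\|F(x)-y-v\|_Y\le\eta\|v\|_Y.$$

Thus, along this subsequence,

$$\lim_n\|Au^{(n)}\|_Y=\|v\|_Y\le\frac{\|F(x)-y\|_Y}{1-\eta}.$$

In view of (2.8), for any $\varepsilon>0$ some $u^{(n)}$ satisfies (2.1). □

For small $\eta$, a continuation argument replaces compactness.

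**Proposition 2.8** *Let the mixed condition hold with $\eta<1/8$. Then the relaxed condition holds with constant $1/2$ and $\sigma(t)=4t/3$.*

**Proof.** After shrinking $\rho$ we may assume $\|F'(x)\|\le L$ on $B_\rho$. For $t>0$ equip $\ell^1\times Y$ with the norm $|(h,v)|_t=\max\{\|h\|,t\|v\|_Y\}$. For $x\in B_\rho$ put

$$H(x)=(x-x^\dagger,F(x)-y),\qquad N_t(x)=|H(x)|_t,\qquad D_t(x)=\inf_{u\in\ell^1}|H(x)-(u,Au)|_t,$$

and define

$$\kappa(t)=\sup\{D_t(x)/N_t(x):0<N_t(x)\le\rho/2\}.$$

The choice $u=x-x^\dagger$ shows that $\kappa(t)\le t(L+\|A\|)$. For $\lambda\ge1$ we have $N_t\le N_{\lambda t}$ and $D_{\lambda t}\le\lambda D_t$, hence $\kappa(\lambda t)\le\lambda\kappa(t)$.

Fix $a$ and $b$ with $4\eta/3<a<1/6$ and $2a<b<1/3$. We claim that

$$\kappa(t)<1/3\quad\Longrightarrow\quad\kappa(t)\le b. \tag{2.9}$$

To prove this, assume $\kappa(t)<1/3$, drop the index $t$, and let $0<N(x)\le\rho/2$. There is $u$ with $|H(x)-(u,Au)|\le N(x)/3$, and thus $|(u,Au)|\le4N(x)/3$. Lemma 2.4 provides $w$ with

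$$|(w,F'(x)w)-(u,Au)|\le aN(x).$$

It follows that $|H(x)-(w,F'(x)w)|<N(x)/2$ and $\|w\|\le3N(x)/2$. Since $H(x-sw)=H(x)-s(w,F'(x)w)+o(s)$, all small $s>0$ satisfy

$$N(x-sw)\le N(x)-\tfrac s2N(x),\qquad D(x-sw)\ge D(x)-\tfrac{sb}2N(x).$$

So the step from $x$ to $x-sw$ does not increase $bN-D$, and it decreases $N$ by more than $\|sw\|/4$.

Now let $0<N(x_0)\le\rho/2$ and consider the closed set

$$M=\{x\in B_\rho:N(x)\le N(x_0),\ (bN-D)(x)\le(bN-D)(x_0)\}.$$

Ekeland's principle [5] gives $\bar x\in M$ with $N(x)\ge N(\bar x)-\|x-\bar x\|/4$ for all $x\in M$. The step just constructed excludes $N(\bar x)>0$. Hence $x^\dagger=\bar x\in M$, which gives $D(x_0)\le bN(x_0)$. This proves (2.9).

By (2.9), $\kappa(t)\le b$ for small $t$, and this bound passes from $t$ to $\lambda t$ whenever $1\le\lambda<1/(3b)$. It therefore holds for all $t>0$.

Finally, let $h=x-x^\dagger$ with $0<\|h\|\le\rho/2$, let $r>\|F(x)-y\|_Y$, and take $t=\|h\|/r$. Then $N_t(x)=\|h\|$, so some $u$ satisfies $\|h-u\|\le\|h\|/3$ and $\|F(x)-y-Au\|_Y\le r/3$. Consequently $\|h-u\|\le\|u\|/2$ and $\|Au\|_Y\le4r/3$. Taking $r$ close to $\|F(x)-y\|_Y$ gives (2.1). For $h=0$ take $u=0$. □

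## 3 Convergence rates and examples

We use the parameter choice of [2, 12]. Fix $\alpha_0>0$, $0<q<1$ and $\tau>1$. For each $\alpha$ in $\Delta_q=\{q^j\alpha_0:j=0,1,\dots\}$ select any minimizer $x_\alpha^\delta$ of (1.3), and put $r_\alpha=\|F(x_\alpha^\delta)-y^\delta\|_Y$.

**Definition 3.1 (sequential discrepancy principle)** *A parameter $\alpha\in\Delta_q$ satisfies (SDP) if $r_\alpha\le\tau\delta$ and either $\alpha=\alpha_0$ or $r_{\alpha/q}>\tau\delta$.*

Such a parameter always exists, because comparison with $x^\dagger$ gives $r_\alpha^p\le\delta^p+p\alpha\|x^\dagger\|$. All upper bounds below are uniform over the data satisfying (1.2).

**Theorem 3.2** *Let Assumption 2.1 hold, and let the bounded linear operator $A$ satisfy (2.2) with $\beta\in(0,1]$ and a concave index function $\varphi$. Let $\alpha=\alpha(\delta,y^\delta)$ satisfy (SDP).*

(i) *If the relaxed condition holds with $\eta<\beta$ and $\sigma$, then*

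$$\|x_\alpha^\delta-x^\dagger\|=O\big(\varphi(\sigma(\delta))\big)\qquad\text{as }\delta\to0. \tag{3.1}$$

(ii) *Let the mixed condition hold with constant $\eta$. If $A$ is compact and $\eta<\beta$, or if $\eta<1/8$ and $\beta>1/2$, then*

$$\|x_\alpha^\delta-x^\dagger\|=O\big(\varphi(\delta)\big)\qquad\text{as }\delta\to0. \tag{3.2}$$

*If $A$ is injective and $Ae_k\rightharpoonup0$, then for every $\eta<1$ the requirements on $\beta$ can be met with $\varphi$ of the form (1.6), where $\gamma_n$ depends only on $A$, $\eta$ and $n$. If $e_k=A^*f_k$ for all $k$, one can take $\beta=1$ and $\gamma_n=\sum_{k\le n}\|f_k\|_{Y^*}$.*

**Proof.** The last two assertions are Lemma 2.3. Part (ii) follows from (i) and Propositions 2.7 and 2.8, since $\varphi(Ct)\le C\varphi(t)$ for $C\ge1$. We prove (i) in three steps.

*Step 1: a local variational inequality.* Let $x\in B_\rho\cap\mathcal D(F)$ and take $u$ from (2.1). Then $\|x^\dagger+u\|\le\|x\|+\eta\|u\|+\varepsilon$, so (2.2) gives

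$$(\beta-\eta)\|u\|\le\|x\|-\|x^\dagger\|+\varepsilon+\varphi\big(\sigma(\|F(x)-y\|_Y)+\varepsilon\big).$$

We also have $\|x-x^\dagger\|\le(1+\eta)\|u\|+\varepsilon$. Letting $\varepsilon\to0$ yields

$$\frac{\beta-\eta}{1+\eta}\|x-x^\dagger\|\le\|x\|-\|x^\dagger\|+\varphi\big(\sigma(\|F(x)-y\|_Y)\big). \tag{3.3}$$

*Step 2: extension to $\mathcal D(F)$.* There is $\varepsilon_0>0$ such that every $x\in\mathcal D(F)\setminus B_\rho$ satisfies

$$\|x\|-\|x^\dagger\|\ge\varepsilon_0\qquad\text{or}\qquad\|F(x)-y\|_Y\ge\varepsilon_0.$$

Otherwise there would be $x^{(j)}\in\mathcal D(F)\setminus B_\rho$ with $F(x^{(j)})\to y$ and $\limsup\|x^{(j)}\|\le\|x^\dagger\|$. By Assumption 2.1 a subsequence would converge weak\* to $x^\dagger$. Along it, (2.4) would give $\limsup\|x^{(j)}-x^\dagger\|\le2R_n$ for every $n$, a contradiction.

Put

$$b=\min\Big\{\frac{\beta-\eta}{1+\eta},\frac{\varepsilon_0}{\varepsilon_0+2\|x^\dagger\|}\Big\},\qquad\psi(t)=\varphi(\sigma(t))+\frac{2\|x^\dagger\|}{\varepsilon_0}\,t.$$

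Inside $B_\rho$ we use (3.3). Outside $B_\rho$ we use $\|x-x^\dagger\|\le(\|x\|-\|x^\dagger\|)+2\|x^\dagger\|$ together with the alternative above. This gives

$$b\|x-x^\dagger\|\le\|x\|-\|x^\dagger\|+\psi(\|F(x)-y\|_Y)\qquad\text{for all }x\in\mathcal D(F). \tag{3.4}$$

Both $\varphi\circ\sigma$ and $\psi$ are concave index functions. In particular $\delta=O(\varphi(\sigma(\delta)))$, and so $\psi(\delta)=O(\varphi(\sigma(\delta)))$.

*Step 3: the parameter choice.* This argument follows Hofmann and Mathé [12]. Minimality and (3.4) give, for every $\alpha'\in\Delta_q$,

$$0\le b\|x_{\alpha'}^\delta-x^\dagger\|\le\frac{\delta^p-r_{\alpha'}^p}{p\alpha'}+\psi(r_{\alpha'}+\delta). \tag{3.5}$$

For $\alpha'=\alpha$ the right-hand side is at most $\delta^p/(p\alpha)+(\tau+1)\psi(\delta)$. If $\alpha=\alpha_0$, this proves (3.1). Otherwise $r:=r_{\alpha/q}>\tau\delta$, and (3.5) for $\alpha'=\alpha/q$ yields

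$$\frac{q(1-\tau^{-p})r^p}{p\alpha}\le\psi(2r)\le\frac{2r}\delta\psi(\delta).$$

Hence

$$\frac{\delta^p}{p\alpha}\le\frac{\delta r^{p-1}}{p\alpha}\le\frac{2\psi(\delta)}{q(1-\tau^{-p})},$$

and (3.1) follows again. □

**Remark 3.3** Theorem 3.2 of [2] is the special case of (i) with $A=F'(x^\dagger)$, $\beta=1$, $\eta=0$, $u=x-x^\dagger$ and $\rho=c-\|x^\dagger\|$. Assumption 2.1(b) holds in that case: by (1.5), any minimal norm solution $x$ satisfies $F'(x^\dagger)(x-x^\dagger)=0$, and then $x=x^\dagger$ by (1.4). Since (2.2) is an arbitrary linear variational inequality, sharper linear estimates such as [15, Lemma 13] can be inserted as well.

Lemma 2.6 also yields lower bounds. We say that $A$ has *unconditional columns* if there is $K\ge1$ such that $\|Au\|_Y\le K\|A\tilde u\|_Y$ whenever $|u_k|\le|\tilde u_k|$ for all $k$. This holds, for example, if $\|Au\|_Y$ is equivalent to a weighted $\ell^r$-norm of $u$. Define

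$$m(t)=\sup\big\{\|u\|:\ u_k=-\theta_kx_k^\dagger\text{ with }0\le\theta_k\le1,\ \|Au\|_Y\le t\big\}. \tag{3.6}$$

**Theorem 3.4 (exact rate)** *Let Assumption 2.1 hold with $x^\dagger\ne0$, and let $A$ be injective with unconditional columns. Let the mixed condition hold, either with $\eta<1$ and compact $A$, or with $\eta<1/8$. Then (SDP) yields $\|x_\alpha^\delta-x^\dagger\|=O(m(\delta))$. Conversely, for every sufficiently small $\delta>0$ there are data satisfying (1.2) such that, for all $\alpha>0$, every minimizer of (1.3) obeys*

$$\|x_\alpha^\delta-x^\dagger\|\ge\frac{1-\eta}5\,m(\delta).$$

**Proof.** The sequences $(-\theta_kx_k^\dagger)_k$ form a compact convex subset of $\ell^1$ on which the norm is affine. Hence $m$ is concave. It is nondecreasing and positive for $t>0$. Compactness of this set and injectivity of $A$ give $m(t)\to0$ as $t\to0$.

Given $u\in\ell^1$, choose $\theta_k\in[0,1]$ with $\theta_k|x_k^\dagger|=\min\{|u_k|,|x_k^\dagger|\}$. The first inequality in (2.4) then proves (2.2) with $\beta=1$ and $\varphi(t)=2m(Kt)\le2Km(t)$. Theorem 3.2(ii) gives the upper bound.

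For the lower bound choose $u$ as in (3.6) with $\|Au\|_Y\le\delta/2$ and $\|u\|\ge m(\delta/2)/2\ge m(\delta)/4$. Then $\|x^\dagger+u\|=\|x^\dagger\|-\|u\|$, and $\|u\|\le\rho/2$ if $\delta$ is small. Lemma 2.6 with sufficiently small $\varepsilon$ gives a point $x=\Theta(u)$ with

$$\|F(x)-y\|_Y\le\delta,\qquad\|x\|\le\|x^\dagger\|-(1-\eta)\|u\|+\varepsilon\le\|x^\dagger\|-\frac{1-\eta}5m(\delta).$$

Take $y^\delta=F(x)$. Every minimizer of (1.3) then satisfies $\|x_\alpha^\delta\|\le\|x\|$, and so $\|x_\alpha^\delta-x^\dagger\|\ge\|x^\dagger\|-\|x\|$. □

We next show that the linearization determines no rate when $\eta=1$.

**Proposition 3.5 (sharpness of the constant)** *Let $Y=\ell^2$ and $A=\operatorname{diag}(k^{-2})$. Let $x_k^\dagger=k^{-2}$ for odd $k$ and $x_k^\dagger=0$ for even $k$. For every index function $\chi$ there is an injective operator $F:\ell^1\to\ell^2$ with the following properties.*

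(a) *Assumption 2.1 holds, $F'$ is Lipschitz continuous, and $F'(x^\dagger)=A$ is compact and satisfies (1.4).*

(b) *The mixed condition and the relaxed condition hold with $\eta=1$, the latter with $\sigma(t)=t$.*

(c) *There are $\delta_j\to0$ and data satisfying (1.2) such that $\|x_{\alpha_j}^{\delta_j}-x^\dagger\|/\chi(\delta_j)\to\infty$ for every choice of parameters $\alpha_j>0$ and minimizers.*

**Proof.** Let $k_j=2j-1$ and $\varepsilon_j=k_j^{-2}$. Choose even numbers $n_1<n_2<\dots$ so large that $\delta_j:=\varepsilon_jn_j^{-2}$ satisfies $\chi(\delta_j)\le\varepsilon_j^2/j$. Let $\omega\in C_c^\infty(\mathbb R)$ vanish near $0$ and satisfy $|\omega(s)|\le|s|$ on $\mathbb R$ and $\omega(s)=s$ on $[1/2,1]$. For $0<\eta\le1$ set

$$F_\eta=A\circ\Phi_\eta,\qquad\Phi_\eta(x)=x+\eta\sum_j\varepsilon_j\,\omega(x_{n_j}/\varepsilon_j)\,e_{k_j}. \tag{3.7}$$

The map $\Phi_\eta$ fixes $x^\dagger$. It is injective, because the correction depends only on the even coordinates and leaves them unchanged. It also preserves bounded coordinatewise convergence, so $F_\eta$ is weak\*-to-norm sequentially continuous. The derivative is

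$$F_\eta'(x)u=Au+\eta\sum_j\varepsilon_j\,\omega'(x_{n_j}/\varepsilon_j)\,u_{n_j}e_{k_j}.$$

It is Lipschitz continuous in $x$ and equals $A$ at $x^\dagger$. For $u=\Phi_\eta(x)-x^\dagger$ we have $Au=F_\eta(x)-y$ and

$$\|x-x^\dagger-u\|\le\eta\sum_j|x_{n_j}|\le\eta\|u\|.$$

Thus $F_\eta$ satisfies the relaxed condition with constant $\eta$ and $\sigma(t)=t$. This proves (a) and (b) for $F=F_1$.

For (c) take $y^{\delta_j}=y+\delta_je_{n_j}$ and let $x$ be any minimizer of (1.3). Write $\varepsilon=\varepsilon_j$, $s=x_{k_j}$, $z=x_{n_j}$ and $l=|s|+|z|$. The variables $s$ and $z$ affect only two components of the residual, namely

$$k_j^{-2}\big(s+\varepsilon\omega(z/\varepsilon)-\varepsilon\big)\qquad\text{and}\qquad n_j^{-2}(z-\varepsilon).$$

Suppose that $s>\varepsilon/2$. If $l>\varepsilon$, replacing $(s,z)$ by $(0,\varepsilon)$ annihilates both components and lowers the penalty.

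If $l\le\varepsilon$, replace $(s,z)$ by $(0,l)$. The penalty is unchanged and both brackets become $l-\varepsilon\le0$. Since $s+\varepsilon\omega(z/\varepsilon)\le l$ and $z<l$, the residual norm strictly decreases.

Both cases contradict minimality. Hence $s\le\varepsilon/2$, and $\|x-x^\dagger\|\ge\varepsilon_j/2\ge j\chi(\delta_j)/2$. □

The following two examples compare the new bounds with those of [2].

**Example 3.6 (Hölder rates)** Let Assumption 2.1 and (1.4) hold with $R_n=O(n^{-\mu})$ and $\sum_{k\le n}\|f_k\|_{Y^*}=O(n^\nu)$, where $\mu,\nu>0$. For $\sigma(t)=Ct^\kappa$ with $0<\kappa\le1$, the rate in [2] is $O(\delta^{\mu\kappa/(\mu+\nu)})$. If $A=F'(x^\dagger)$ is compact and the mixed condition holds with some $\eta<1$, Theorem 3.2 gives

$$\|x_\alpha^\delta-x^\dagger\|=O\big(\delta^{\mu/(\mu+\nu)}\big),$$

regardless of $\kappa$.

The gain over [2] can be arbitrarily large. Consider $F_\eta$ from (3.7) with $0<\eta<1$. By the Cauchy–Schwarz inequality, (2.3) holds with $\beta=1$ and $\gamma_n=n^{5/2}$. Since $R_n=O(1/n)$, Theorem 3.2(i) gives the rate $O(\delta^{2/7})$.

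On the other hand, inserting the points $x^\dagger-\eta\varepsilon_je_{k_j}+\varepsilon_je_{n_j}$ into (1.5) forces $\sigma(\delta_j)\ge\eta\varepsilon_j^2\ge\eta j\chi(\delta_j)$ for large $j$. Since $\varphi(t)\ge2\gamma_1t$, the bound of [2] is not $O(\chi(\delta))$, however slowly the prescribed function $\chi$ decays. □

**Example 3.7 (backward semilinear heat equation)** Identify $x\in\ell^1$ with the $2\pi$-periodic function

$$x_1+\sum_{j\ge1}(x_{2j}\cos j\xi+x_{2j+1}\sin j\xi).$$

By the product formulas for sine and cosine, pointwise multiplication satisfies $\|xz\|\le\|x\|\|z\|$. Let $Y=\ell^2$, which corresponds to square integrable data. On $\mathcal D(F)=\{x:\|x\|\le1/36\}$ define $F(x)=v(1)$, where

$$v_s=v_{\xi\xi}+v^2,\qquad v(0)=x.$$

Assume that $\|x^\dagger\|<1/36$ and $R_n\asymp n^{-\mu}$ for some $\mu>0$. We show that the exact worst-case rate under (SDP) is

$$\big(\log(1/\delta)\big)^{-\mu/2}. \tag{3.8}$$

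We also show that every bound $\varphi(\sigma(\delta))$ obtained from (1.5) and an inequality (2.2) for $F'(x^\dagger)$ is at least a positive multiple of

$$\big(\log\log(1/\delta)\big)^{-\mu/2}. \tag{3.9}$$

*The forward operator.* Put $\lambda_k=\lfloor k/2\rfloor^2$, $E(s)=\operatorname{diag}(e^{-\lambda_ks})$ and $A=E(1)$. The operator $A$ is compact and injective and has unconditional columns. The contraction principle applied to Duhamel's formula gives a solution $v\in C([0,1];\ell^1)$ with $\|v(s)\|\le1/18$. It depends smoothly on $x$ in the interior of $\mathcal D(F)$.

Both the linearized equation and the equation for the difference of two solutions have the form

$$d_s=d_{\xi\xi}+a\,d,\qquad\sup_s\|a(s)\|\le1/9. \tag{3.10}$$

If $x^{(j)}\rightharpoonup^*x$, then $\|E(s)(x^{(j)}-x)\|$ is uniformly bounded and tends to $0$ for every $s>0$. Gronwall's inequality therefore gives $F(x^{(j)})\to F(x)$.

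*A boundary value problem.* As in the classical Lyapunov–Perron method, we prescribe the fast modes at $s=0$ and the slow modes at $s=1$. For $\lambda\ge0$ let $|f|_\lambda=\int_0^1e^{\lambda s}\|f(s)\|\,ds$ and

$$(Gf)_k(s)=\begin{cases}\displaystyle\int_0^se^{-\lambda_k(s-r)}f_k(r)\,dr,&\lambda_k\ge\lambda,\\[2mm]\displaystyle-\int_s^1e^{-\lambda_k(s-r)}f_k(r)\,dr,&\lambda_k<\lambda.\end{cases}$$

In both cases $(\lambda-\lambda_k)(s-r)\le0$, so $e^{\lambda s}\|Gf(s)\|\le|f|_\lambda$. For $d^0(s)=E(s)u$, the equation $d=d^0+G(ad)$ thus has a unique solution, and $|d|_\lambda\le\frac98|d^0|_\lambda$. This $d$ solves (3.10) and satisfies

$$\sup_se^{\lambda s}\|d(s)-d^0(s)\|\le\tfrac18|d^0|_\lambda. \tag{3.11}$$

*Injectivity.* Let $d$ be the difference of two solutions, with $d(1)=0$. For every $\lambda$ we have $d=d^0+G(ad)$, where $u$ consists of the modes of $d(0)$ with $\lambda_k\ge\lambda$. Here $|d^0|_\lambda\le\|u\|$, so (3.11) gives $\|d(0)\|\le\frac98\|u\|$. Letting $\lambda\to\infty$ yields $d(0)=0$. Hence Assumption 2.1 holds.

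*The mixed condition.* Given $u\ne0$, choose $\lambda\ge0$ with $e^\lambda\|Au\|_Y=\|u\|$. The modes with $\lambda_k\ge\lambda$ contribute at most $\|u\|$ to $|d^0|_\lambda$. The others contribute at most

$$\sum_{\lambda_k<\lambda}\min\Big\{1,\frac1{\lambda-\lambda_k}\Big\}e^\lambda|(Au)_k|\le\Big(2+2\sum_{i\ge1}i^{-4}\Big)^{1/2}\|u\|\le3\|u\|.$$

Here we used the Cauchy–Schwarz inequality and the bound $\lambda-(j_0-i)^2\ge i^2$ for $0\le i\le j_0$, where $j_0^2$ is the largest square below $\lambda$.

Thus $|d^0|_\lambda\le4\|u\|$. Take $a=2v$ and $w=d(0)$, so that $d(1)=F'(x)w$. Evaluating (3.11) at $s=0$ and $s=1$ gives (2.5) with $\eta=1/2$. Hence Theorem 3.4 applies.

From (3.6) we obtain

$$m(t)\le R_n+\sqrt n\,e^{n^2/4}t\qquad\text{and}\qquad m(e^{-n^2/4})\ge R_n.$$

Taking $n=\lfloor\sqrt{\log(1/t)}\rfloor$ in the first bound and $n=\lceil2\sqrt{\log(1/t)}\rceil$ in the second proves (3.8).

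*The size of $\sigma$ in (1.5).* Fix a small $\varepsilon>0$ and let $j\ge4$. Lemma 2.6 for $u=\varepsilon e_{2j}$, with a sufficiently small tolerance, gives $x=x^\dagger+h$ with

$$\|h-\varepsilon e_{2j}\|\le2\varepsilon/3,\qquad\|F(x)-y\|_Y\le2\varepsilon e^{-j^2}.$$

Let $d=v-v^\dagger$ be the difference of the corresponding solutions. Gronwall's inequality gives $\|d(s)\|\le2\varepsilon$. By Duhamel's formula,

$$|d_{2j}(s)|\ge\frac\varepsilon3e^{-j^2s}-\frac{2\varepsilon}9s\ge\frac\varepsilon{10}\qquad\text{for }0\le s\le j^{-2}.$$

The linearization error $F(x)-y-F'(x^\dagger)h$ equals $\zeta(1)$, where

$$\zeta_s=\zeta_{\xi\xi}+2v^\dagger\zeta+d^2,\qquad\zeta(0)=0.$$

By the maximum principle, $\zeta\ge0$. Averaging the equation over $\xi$ then shows that the mean of $\zeta(1)$ is at least $e^{-1/9}\varepsilon^2/(200j^2)$. Therefore $\|F'(x^\dagger)h\|_Y\ge c_1j^{-2}$ for large $j$, with $c_1>0$ independent of $j$. So (1.5) forces $\sigma(2\varepsilon e^{-j^2})\ge c_1j^{-2}$. By monotonicity there is $c_2>0$ with

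$$\sigma(t)\ge\frac{c_2}{\log(1/t)}\qquad\text{for small }t. \tag{3.12}$$

In particular, the tangential cone condition and the two-sided Lipschitz estimate of [15] fail in every neighborhood of $x^\dagger$.

Finally, let $\varphi$ satisfy (2.2) with $F'(x^\dagger)$ in place of $A$. Applying (2.5) at $x^\dagger$ to $u=P_nx^\dagger-x^\dagger$ gives $w$ with

$$\|x^\dagger+w\|\le\|x^\dagger\|-R_n/2,\qquad\|F'(x^\dagger)w\|_Y\le e^{-n^2/4}.$$

Hence $\varphi(e^{-n^2/4})\ge R_n/2$, and so $\varphi(t)\ge c_3(\log(1/t))^{-\mu/2}$ for small $t$ and some $c_3>0$. Together with (3.12) this proves (3.9). □

## 4 Conclusions

Under Assumption 2.1, and for a compact injective operator $A$ with weakly null columns, the mixed condition with any constant below the trivial value $1$ transfers the convergence rates of the linear problem to nonlinear $\ell^1$-regularization. At the value $1$ convergence can be arbitrarily slow. For operators $A$ with unconditional columns and $x^\dagger\ne0$, the rate $m(\delta)$ is exact.

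Two questions remain open. For non-compact $A$ we proved the transfer only for $\eta<1/8$, and we do not know the best constant in that case. Moreover, our results concern global minimizers of (1.3), and we do not know whether (1.7) also ensures the convergence of iterative methods.
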